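# Approximation algorithms and conditional hardness for survivable network design with p-cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A p-cycle protects the flow on its chords as well as on its own edges, and this is how it saves capacity. We ask how much of the saving a polynomial algorithm can secure.

For the linear relaxation of the model of Atamtürk and Rajan, a design that ignores chords and costs at most twice the optimum can be computed in polynomial time. We prove that, under the Small-Set Expansion Hypothesis, every smaller constant ratio is NP-hard under randomized reductions. This holds with unit capacity costs, for continuous or integer capacities.

We also consider the minimum total slack that protects a given flow, with unit costs and continuous slack. In the same conditional sense, no constant ratio is attainable. Nevertheless, we give a deterministic polynomial algorithm with ratio $O(\alpha(n)^3)$ for all $n$-node networks and all flows, where $\alpha$ is the inverse Ackermann function.

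*Keywords:* Survivable network design; p-cycles; Column generation; Approximation algorithms; Small-set expansion

## 1. Introduction

Given a network and a set of demands, the survivable network design problem asks for the cheapest capacities with which the demands can still be served after any one edge fails. Grover and Stamatelakis [6] proposed to arrange the spare capacity in cycles, called *p-cycles*. Such a cycle provides a detour for each of its edges and for each of its chords. Chords need no spare capacity of their own, so a cycle with many chords protects much more than it uses.

Atamtürk and Rajan [1,12] study a model, SNP, that optimizes flows, capacities and directed p-cycles jointly. In their experiments SNP needs about 45% spare capacity, against 80% for the model SDC [13], in which chords are not protected. However, SNP has exponentially many variables, and its pricing problem is NP-hard [12]. They therefore generate p-cycles heuristically or by integer programming. This leaves open whether the advantage of p-cycles can be obtained efficiently, even approximately.

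We give two answers. For total cost the answer is negative: under the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [10], the best ratio for the linear relaxation of SNP is 2, and it is attained without using any chord. For spare capacity with unit costs, SSEH excludes every constant ratio, but the ratio $O(\alpha(n)^3)$ is attainable unconditionally. Both hardness results use randomized reductions. To our knowledge neither they nor the $O(\alpha(n)^3)$ guarantee were known.

The closest earlier work is in extremal graph theory. Chen, Erdős and Staton [3] asked how many edges force a cycle with as many chords as nodes. Draganić et al. [4] proved that $n\log^8 n$ edges suffice. Wang [17] recently showed that the answer is $\Theta(n\alpha(n)/\log\alpha(n))$, and reports independent work of Kim and of Phal. Several ideas used below appear in [17]: keeping certain nodes far apart while edges are added in stages, joining cycles through common neighbors, and dividing nodes along a hierarchy of intervals. Such hierarchies go back to Tarjan [16], and random graphs with widely separated degrees go back to Pyber, Rödl and Szemerédi [9].

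The extremal results concern unweighted graphs. Column generation requires a polynomial algorithm for arbitrary dual weights, measured against the best cycle of the given graph. Hardness requires networks without efficient cycles that cannot be distinguished from networks almost entirely covered by efficient cycles. These are the two contributions of this paper.

In Section 2 we formulate the problems and state the results. We prove hardness in Section 3 and present the algorithm in Section 4. These two sections are independent, and their notation is local. Section 5 contains concluding remarks.

### Notations and assumptions

Let $G=(N,E)$ be a simple graph with $n\ge3$ nodes. It need not be complete. Each edge $[ij]$ gives two arcs $(ij)$ and $(ji)$, and $F$ is the set of arcs. We write $E[S]$ for the edges with both ends in $S$, and $v\langle H\rangle=\sum_{i\in H}v_i$. Cycles are simple and have at least three nodes. We identify a cycle with its node set when convenient. All input data are non-negative rationals, and all instances are assumed feasible.

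Let $A_0(i)=i+1$, and let $A_k(i)$ be the result of applying $A_{k-1}$ to $i$ a total of $i+1$ times. Then $\alpha(n)=\min\{k\ge1:A_k(1)\ge n\}$.

We use two known facts.

* **(F1)** A vector $t\in\mathbb R_+^E$ is a non-negative combination of cycles if and only if $t_e\le t\langle D\setminus e\rangle$ for every cut $D$ and every $e\in D$ (Seymour [15]).
* **(F2)** A negative cycle of an undirected graph can be found in polynomial time [14, Chapter 29]. Hence so can a cycle of maximum mean weight and, by the ellipsoid method [5], the combination in (F1).

## 2. Network design with p-cycles

### 2.1. Mathematical formulation

A *p-cycle* is a directed cycle $c$ with $|c|\ge3$ arcs. It *covers* the arc $(ij)$ if it contains $(ji)$ or has $[ij]$ as a chord. Let $z_c\ge0$ be the slack reserved on $c$, and let $x_e$ be the capacity of edge $e$. For each commodity $k$, let $y^k\ge0$ be a flow that meets its demand, and put $Y_a=\sum_k y_a^k$. The model SNP of [1] minimizes $\sum_{a,k}g_a^ky_a^k+\sum_e h_ex_e$ subject to

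$$Y_a\le\sum_{c\text{ covers }a}z_c,\qquad a\in F,\tag{1}$$

$$Y_a+\sum_{c\ni a}z_c\le x_{[a]},\qquad a\in F,\tag{2}$$

with $x$ integer. We denote its linear relaxation by LSNP.

In the *slack allocation problem* (SAP) the loads $Y$ are given, and we minimize the total slack $\sum_c|c|z_c$ subject to (1) and $z\ge0$.

### 2.2. Main results

**Theorem 1.** *Assume SSEH. The following tasks are NP-hard under randomized polynomial reductions.*

1. *Approximating the optimal value of LSNP, or of SNP, within any fixed ratio less than 2, even if $h\equiv1$ and $g\equiv0$.*
2. *Approximating the optimal value of SAP within any fixed ratio, even if all loads are 0 or 1.*

**Theorem 2.** *SAP has a deterministic polynomial algorithm with approximation ratio $O(\alpha(n)^3)$.*

For LSNP, the first part of Theorem 1 is tight.

**Proposition 1.** *For arbitrary non-negative costs, a solution of LSNP with at most twice the optimal cost can be found in polynomial time. It remains feasible if chords are not covered.*

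**Proof.** Drop $z$. Require instead, for each arc $a=(ij)$, that $Y_a\le x_{[a]}$ and that $G-[a]$ admit an $i$–$j$ flow of value $Y_a$ within the capacities $x$. This is a relaxation of LSNP of polynomial size. Let $(x,y)$ be optimal for it.

Decompose an acyclic detour flow for $a$ into paths, and close each path with $[a]$. This gives a combination of cycles $t^a\le x$ with $t^a_{[a]}=Y_a$. The inequalities in (F1) are preserved by coordinatewise maxima, so $t=\max_a t^a\le x$ is also a combination of cycles. Reserve the coefficient of each cycle on both of its orientations. Every arc $a$ then carries slack $t_{[a]}$, where $Y_a\le t_{[a]}\le x_{[a]}$. Thus $(2x,y,z)$ is feasible. ■

## 3. Hardness of approximation

We build a loaded graph $G_0$ and add a few *relay* nodes adjacent to all its nodes. If $G_0$ splits into very small clusters, the relays turn each cluster into an efficient p-cycle. If its small sets expand, we show that no p-cycle is appreciably better than a chordless one.

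### 3.1. Small-set expansion

A weighted graph is a symmetric probability distribution $\omega$ on $V\times V$, with marginal $\mu$. Write $\omega(S)$ for the probability of $S\times S$. SSEH states that for every $\eta>0$ there is a $\delta>0$ for which the following cases are NP-hard to distinguish in regular graphs: some $S$ with $\mu(S)=\delta$ has $\omega(S)\ge(1-\eta)\delta$, or every such $S$ has $\omega(S)\le\eta\delta$.

Raghavendra, Steurer and Tulsiani [11, Theorem 3.5] show that SSEH makes the following cases NP-hard to distinguish, for all $q\in\mathbb N$ and $\varepsilon',\gamma'>0$. Either $V$ has a partition into $q$ sets $S$ with $\mu(S)=1/q$ and $\omega(S)\ge(1-\varepsilon'-o(\varepsilon'))/q$, or $\omega(S)\le\Gamma(\mu(S))+\gamma'$ for every $S$. Here $\Gamma(m)$ is the probability that two standard Gaussians with correlation $1-\varepsilon'/2$ both fall in a given half-line of measure $m$. Hypercontractivity [8] gives $\Gamma(m)\le m^{1+\varepsilon'/4}$.

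**Lemma 1** ([11])**.** *Assume SSEH. Let $\varepsilon>0$ be sufficiently small, $\kappa=\varepsilon/16$, $q\in\mathbb N$, and $0<\gamma\le\min\{\varepsilon,1/q\}$. For weighted graphs with $\mu(v)\ge\gamma/(4|V|)$ for all $v$, it is NP-hard to distinguish:*

* *Yes: $V$ has a partition $V_1,\dots,V_q$ with $\mu(V_i)\le2/q$ and $\sum_i\omega(V_i)\ge1-\varepsilon$.*
* *No: $\omega(S)\le\mu(S)^{1+\kappa}+\gamma$ for all $S\subseteq V$.*

**Proof.** Take $\varepsilon'=\varepsilon/4$ and $\gamma'=\gamma/4$. Mix $\omega$ with the uniform distribution on the diagonal, giving the latter weight $\gamma/4$. This changes each $\mu(S)$ and $\omega(S)$ by at most $\gamma/4$. ■

It is essential that $q$ and $\gamma$ may be chosen after $\kappa$.

### 3.2. A schedule for adding edges

We start with a set $U$ of isolated nodes, called *clients*, and add edges in rounds. In round $t$ we choose a *batch* $X_t\subseteq U$, possibly empty. An adversary then adds new nodes, called *hubs of type $t$*, and joins each client of $X_t$ to at most one of them. Each such hub gets at most $\Delta_t$ edges, which are also said to have type $t$.

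**Proposition 2.** *Fix integers $d,\ell\ge2$ and $d\le\Delta_1\le\Delta_2\le\cdots$. There are a number $T$, depending only on these integers, and a polynomial rule for choosing $X_1,\dots,X_T$ such that:*

1. *every client belongs to exactly $d$ batches;*
2. *after round $t$, every path with $k$ nodes contains at most $2d\lceil k/\ell\rceil$ clients of $X_t\cup\dots\cup X_T$.*

**Proof.** Call a set of clients *$r$-scattered* if its members are at pairwise distance at least $r$ in the current graph. The procedure $\mathrm{Serve}(W,k,r)$ does nothing if $k=0$. Otherwise it acts as follows.

* If $r\ge\ell$, it plays $W$ as the next batch and calls $\mathrm{Serve}(W,k-1,1)$.
* If $r<\ell$ and $t$ rounds have been played, it greedily partitions $W$ into $\Delta_t^\ell$ sets $W_i$, each $\ell$-scattered and possibly empty. It then calls $\mathrm{Serve}(W_i,k,2r)$ for each $i$ in turn.

We run $\mathrm{Serve}(U,d,\ell)$. The recursion has bounded depth and finite branching, and its shape does not depend on the graph. This defines $T$ and proves the first assertion.

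We claim that $W$ is $\min\{r,\ell\}$-scattered when $\mathrm{Serve}(W,k,r)$ is called. Only the calls on the sets $W_i$ need an argument. The edges added since the parent call began join new hubs to $W\setminus W_i$. A path between two clients of $W_i$ that avoids these edges has length at least $\ell$. Any other such path begins and ends with a path of older edges between $W_i$ and $W\setminus W_i$. By induction it has length at least $2r$. In particular, each batch is $\ell$-scattered just before it is played.

Fix $t$. Let $U=W^1\supseteq\dots\supseteq W^j=X_t$, with $j\le d$, be the batches played by the calls in progress at round $t$. Let $G^i$ consist of the edges added from the round of $W^i$ through round $t$. Consider a client of $X_t\cup\dots\cup X_T$, and let its *index* be the largest $i$ for which it lies in $W^i$. It has degree at most one in $G^i$. Otherwise a call that played it after $W^i$ would have ended before round $t$, and would have played all its remaining batches.

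Now let $P$ be a path with at most $\ell$ nodes. Since $W^i$ was $\ell$-scattered, consecutive members of $W^i$ on $P$ cannot be joined along $P$ by older edges alone. They are therefore joined through a hub of $G^i$. Hence only the first and last of them can have degree at most one in $G^i$. Thus $P$ contains at most two clients of each index. Cutting a longer path into pieces proves the second assertion. ■

### 3.3. The network

Let $d\ge80$ be a sufficiently large integer, $\varepsilon=1/d$ and $\ell=4d^3$. Put $D_1=2$ and, for $t\ge1$,

$$\theta_t=e^{-30dD_t},\quad \delta_t=(\theta_t^4/2)^{1/\kappa},\quad \sigma_t=\theta_t^3\delta_t,\quad D_{t+1}=\lceil16\ell/\sigma_t\rceil,\quad\Delta_t=dD_t.$$

Note that $D_{t+1}\ge2D_t$. Take $T$ from Proposition 2. Put $q=\lceil64\ell/\sigma_T\rceil$ and $\beta=\sigma_T/(16\ell)$, and fix a positive rational $\gamma\le\theta_T^4\beta/4$. All these numbers are constants. Given an instance of Lemma 1, let $M=\lceil|V|^{d+2}/\gamma^2\rceil$.

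*Over* each $v\in V$ we place $\lceil\mu(v)M\rceil$ clients and, for each $t\le T$, $\lceil\mu(v)M/D_t\rceil$ hubs of type $t$. Rounding at most doubles these numbers, so at most $4\mu(v)M$ nodes lie over $v$.

Independently for every client and every $t$, a client over $u$ draws $v$ with probability $\omega(u,v)/\mu(u)$ and *chooses* a uniformly random hub of type $t$ over $v$. It chooses a given such hub with probability at most

$$\frac{\omega(u,v)D_t}{\mu(u)\mu(v)M}.\tag{3}$$

Thus a hub of type $t$ is chosen by at most $2D_t$ clients in expectation. A choice is *rejected* if at least $\Delta_t$ other clients choose the same hub. This has probability at most $2/d$.

Run the schedule, joining each client of $X_t$ to its chosen hub of type $t$ unless the choice is rejected. Call the resulting graph $G_0$, with edge set $E_0$. The batch $X_t$ is independent of the choices of type $t$, so at most $2|U|$ edges are lost to rejection in expectation. With probability at least $0.95$ we therefore have $|E_0|\ge(d-40)|U|$, and hence

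$$M\le2\varepsilon|E_0|.\tag{4}$$

The network $G$ consists of $G_0$ and $\lceil8M/q\rceil$ relays, each adjacent to all nodes of $G_0$. For SAP, the arcs of $G_0$ have load 1 and the other arcs have load 0. For LSNP, each arc $(ij)$ of $G_0$ gives a unit demand from $i$ to $j$.

In the rest of this subsection we consider the No case.

**Lemma 2.** *There is a set $B\subseteq V$ with $\mu(B)<\beta$ such that $\omega(Q)\le\theta_t^4\mu(Q)$ whenever $t\le T$, $Q\subseteq V\setminus B$ and $\mu(Q)\le\delta_t$.*

**Proof.** Every $Q\subseteq V$ with $\beta\le\mu(Q)\le\delta_t$ satisfies $\omega(Q)\le\frac34\theta_t^4\mu(Q)$. Let $B$ be maximal subject to $\mu(B)\le2\beta$ and $\omega(B)\ge\theta_T^4\mu(B)$. Since $2\beta\le\delta_T$, we have $\mu(B)<\beta$. A violating set $Q$ would have measure less than $\beta$, and so could be added to $B$. ■

Call a node of $G_0$ *good* if it does not lie over $B$. Call an edge or arc good if both its ends are good.

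**Lemma 3.** *With probability at least $0.99$, for every $t\le T$, every set $S$ of at most $\sigma_tM$ good nodes spans at most $(1+\varepsilon)|S|$ edges of type at most $t$.*

**Proof.** We prove this for the larger graph formed by all choices. A minimal violating set $S$ spans a graph $H$ with minimum degree at least two and more than $(1+\varepsilon)s$ edges, where $s=|S|$.

Fix $t$ and a candidate set $S$. Let $s_v$ be the number of its nodes over $v$, and put

$$f_v=\frac{s_v}{4\mu(v)M}\le1,\qquad \varphi=\sum_v\mu(v)f_v=\frac{s}{4M}.$$

Let $\theta=\theta_t$ if $s\ge|V|$, and $\theta=\theta_t|V|^{-d}$ otherwise. Call $v$ *crowded* if $f_v>\theta$. If $s<|V|$, the choice of $M$ ensures that nothing is crowded. For $f_u,f_v>0$, let $\lambda_{uv}=(f_uf_v)^{-1/2}$, multiplied by $1/\theta$ if $u$ or $v$ is crowded. We first show that

$$\sum_{u,v}\omega(u,v)f_uf_v\lambda_{uv}\le4\varphi.\tag{5}$$

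Pairs without a crowded member contribute at most $\varphi$, because $\sqrt{f_uf_v}\le(f_u+f_v)/2$. For the other pairs we may assume $\theta=\theta_t$. The set $Q=\{v:f_v>\theta^3\}$ avoids $B$ and has measure at most $\varphi/\theta^3\le\delta_t$. By Lemma 2, pairs within $Q$ contribute at most $\omega(Q)/\theta\le\varphi$. If $u$ is crowded and $v\notin Q$, then $\sqrt{f_uf_v}\le\theta f_u$. Such pairs and their reverses contribute at most $2\varphi$. This proves (5).

Give weight $\lambda_e=\lambda_{uv}$ to each possible edge $e$ of type at most $t$ in $S$ whose ends lie over $u$ and $v$. Let $p_e$ be its probability. By (3) and (5),

$$\sum_ep_e\lambda_e\le16MD_t\cdot4\varphi=16D_ts.$$

A node over $v$ with degree $k\ge2$ in $H$ accounts for a factor $f_v^{-k/2}$ in $\prod_{e\in H}\lambda_e$. If $v$ is crowded, it accounts for a further factor of at least $\theta^{-k/2}$. In both cases its factor is at least $f_v^{-1}\theta^{-(k-2)/2}$. Therefore

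$$\prod_{e\in H}\lambda_e\ge\theta^{-\varepsilon s}\prod_vf_v^{-s_v}.$$

A given $H$ appears with probability at most $\prod_{e\in H}p_e$. Moreover $\sum_H\prod_{e\in H}p_e\lambda_e\le e^{16D_ts}$. Hence $S$ is a minimal violating set with probability at most $(e^{16D_t}\theta^\varepsilon)^s\prod_vf_v^{s_v}$.

At most $\prod_v(e/f_v)^{s_v}$ sets have the same vector $(s_v)$. The number of vectors with sum $s$ is at most $4^s$ if $s\ge|V|$, and at most $|V|^s$ otherwise. The total failure probability is thus at most $\sum_{t,s\ge1}(4e^{1-14D_t})^s<0.01$. ■

**Proposition 3.** *If the conclusion of Lemma 3 holds, every p-cycle $c$ of $G$ covers at most $(1+4\varepsilon)|c|$ good arcs.*

**Proof.** Let $S$ be the set of good nodes of $c$, and $s=|S|$. We claim that $|E[S]|\le(1+2\varepsilon)s$. If $s\le\sigma_TM$, this follows from Lemma 3. Otherwise take the least $t$ with $s>\sigma_tM$. By Lemma 3, $S$ spans at most $(1+\varepsilon)s$ edges of type less than $t$.

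The relays, the nodes over $B$ and the hubs of type greater than $t$ together number at most

$$\lceil8M/q\rceil+4\beta M+4M/D_{t+1}\le\sigma_tM/\ell<s/\ell.$$

Delete them from $c$, or delete one arc if $c$ contains none of them. This leaves at most $s/\ell$ paths, all present after round $t$. By Proposition 2 they contain at most $4ds/\ell$ clients of $X_t\cup\dots\cup X_T$. Thus $S$ spans at most $4d^2s/\ell=\varepsilon s$ edges of type at least $t$, which proves the claim.

Suppose $k$ arcs of $c$ have both ends in $S$. Then $|c|\ge2s-k$, and $c$ covers $2|E[S]|-k\le|c|+4\varepsilon s$ good arcs. ■

### 3.4. Proof of Theorem 1

*Yes case.* Each client lies in $d$ batches. Hence the expected number of edges of $G_0$ with ends over different parts is at most $2Md\varepsilon=2M$. With probability at least $0.9$, there are at most $40M$ such edges and (4) holds.

At most $8M/q$ nodes lie over each $V_i$, so there is a cycle that alternates between all these nodes and relays. Reserve $1/2$ on both its orientations. This covers all loaded arcs within the part as chords. For each remaining edge of $G_0$, reserve 1 on both orientations of a triangle through a relay. The total slack is at most

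$$8M+240M\le500\varepsilon|E_0|.$$

Loads and slacks are symmetric, so LSNP has value at most $(1+250\varepsilon)|E_0|$.

*No case.* With probability at least $0.9$, both (4) and the conclusion of Lemma 3 hold. At most $4\beta M\Delta_T\le M$ edges of $G_0$ are not good, so at least $(1-2\varepsilon)|E_0|$ are good. Summing (1) over the good arcs and using Proposition 3 gives

$$\sum_c|c|z_c\ge(1-4\varepsilon)\sum_{a\text{ good}}Y_a.$$

In particular, SAP has value at least $|E_0|$. For LSNP, summing (2) now gives

$$2x\langle E\rangle\ge\sum_{a\in F}Y_a+(1-4\varepsilon)\sum_{a\text{ good}}Y_a.$$

The commodity of a good arc contributes at least $2-4\varepsilon$ to the right side, since each of its paths is either that arc or has at least two arcs. Thus LSNP has value at least $(2-8\varepsilon)|E_0|$.

For fixed $\varepsilon$ the construction takes polynomial time. As $\varepsilon\to0$, the gap tends to infinity for SAP and to 2 for LSNP. Doubling all demands makes the Yes solution integral, which gives the result for SNP. ■

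**Remark 1.** In the undirected model of [6], a cycle protects one unit on each of its edges and two units on each chord. This is the count bounded in Proposition 3. Hence the second part of Theorem 1 also holds for that model, with continuous or integer multiplicities.

## 4. An algorithm for slack allocation

The pricing problem for SAP amounts to finding a cycle that spans much dual weight per node. We first find disjoint cycles whose union spans much weight. We then repeatedly replace them by longer cycles, with a summable loss, until one cycle remains.

Write $\alpha=\alpha(n)$. All constants in $O(\cdot)$ are absolute, and "find" means in deterministic polynomial time. Whenever we bound an expectation over independent random choices, the method of conditional expectations finds an outcome that is at least as good.

### 4.1. Selecting rings

Let $B=\{b_1,b_2,\dots\}\subseteq N$ have *masses* $m(b_1)\ge m(b_2)\ge\dots\ge0$. The *level* of $b_i$ is $\lfloor\log_2i\rfloor+1$. Let $J$ be the largest level, and let $\mathcal U$ be a set of *items* with levels in $\{1,\dots,J\}$.

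Suppose that weights $w(a,b)\ge0$ on $\mathcal U\times B$ satisfy $w(\mathcal U,b)\le m(b)$ and $w(a,B)\le\Lambda$, where a set as an argument denotes a sum. Suppose also that $w(a,b)=0$ if $b$ has a smaller level than $a$. Call a pair of subsets $(\mathcal U',B')$ *dense* if $w(\mathcal U',B')>K(|\mathcal U'|+|B'|)$.

**Lemma 4.** *Suppose that in every dense pair we can find a structure, called a ring, that uses equally many items and nodes, and at least one of each. If $\delta>0$ and*

$$w(\mathcal U,B)>4\delta\big(m(B)+\Lambda|B|\big)+(\alpha+1)K\big(|\mathcal U|+4|B|\big),\tag{6}$$

*then we can find a level $j$ and disjoint rings with at least $\delta2^j$ items in total, all of level at most $j$.*

**Proof.** For each $j$ separately, extract disjoint rings from the items of level at most $j$ and the nodes of level at least $j$, until no dense pair remains. Dense pairs are found by a minimum cut computation. Suppose that for every $j$ fewer than $\delta2^j$ items are used.

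Delete every item and node used for any $j$. The deleted items number at most $4\delta|B|$. The deleted nodes have mass at most $\sum_j\delta2^jm(b_{2^{j-1}})\le4\delta m(B)$. So the deleted weight is at most the first term on the right of (6). We bound the remaining weight by the second term, which gives a contradiction.

Define *rank* as $J+1$ minus level. At most $2^{1-i}|B|$ nodes have rank $i$. For each $i$, the remaining items of rank at least $i$ and nodes of rank at most $i$ contain no dense pair. In particular, pairs of equal rank have total weight at most $K(|\mathcal U|+|B|)$.

Let $\Pi_k$ partition the positive integers into consecutive blocks $[i,A_k(i))$, starting at $i=1$. The blocks of $\Pi_0$ are singletons. A block of $\Pi_k$ that starts at $i$ consists of $i+1$ blocks of $\Pi_{k-1}$. The first block of $\Pi_\alpha$ contains all ranks.

Fix $1\le k\le\alpha$, and consider the pairs whose ranks share a block of $\Pi_k$ but not of $\Pi_{k-1}$. Group them by the block $I\in\Pi_{k-1}$ that contains the rank of the item. In a pair of positive weight the rank of the node precedes $I$, so no group is dense. An item occurs in one group, and a node of rank $i$ in at most $i$ groups. These pairs therefore have weight at most

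$$K\Big(|\mathcal U|+\sum_ii2^{1-i}|B|\Big)\le K(|\mathcal U|+4|B|).$$

Summing over $k$ completes the proof. ■

### 4.2. Switching cycles

Let $p\ge0$ be a matrix on $N\times N$, supported on the arcs, with row sums at most one. A *packing* $\mathcal P$ is a non-empty family of node-disjoint cycles. If its node set is $V$ and $\nu=|V|$, its *density* is $p(V,V)/\nu$ and its *average length* is $\nu/|\mathcal P|$.

Let $\xi$ be an integer that is at least a sufficiently large absolute constant, and put

$$L=\alpha^2\xi^{36},\qquad\Lambda=\xi^2L,\qquad\omega=\alpha\xi^{20}.$$

Before modifying a packing, we fix the mass $m(v)=p(V,v)$ of every node. We give $v$ a *charge* of $1+m(v)$ if $v\in V$, and $m(v)$ otherwise. The total charge is at most $2\nu$, and discarding a node loses at most its charge from $p(V,N)$. A cycle is *long* if its charge is at least $\Lambda$, and *short* otherwise.

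For a parameter $s\le\Lambda$, cut each cycle into *segments* by walking around it and ending a segment as soon as its charge reaches $s$. Only the last segment can have charge less than $s$. Greedily color the segments with $\chi=2\lceil\Lambda/s\rceil+3$ colors, so that segments of equal color on a cycle are separated by at least $\lceil\Lambda/s\rceil+1$ segments in both directions. Each cycle independently picks a random color and *opens* its segments of that color.

A node of the packing then lies in an open segment with probability $1/\chi$. If a cycle has two or more open segments, each gap between them has charge at least $\Lambda$. In particular, a short cycle has at most one open segment.

**Definition 1.** A *switch* is a cyclic sequence of at least two distinct objects, each an open segment or a node outside the packing, with consecutive objects joined by edges of $G$ called *links*. Each link joins a cycle to a different cycle or to an outside node. The two links at a segment have different ends in it.

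To *perform* a switch, add its links and outside nodes. In each of its segments, delete the edges and nodes strictly between the two link ends, and move the deleted charge to one of these ends.

**Lemma 5.** *Performing a switch gives a packing, and the nodes deleted from each segment have total charge less than $s$. If the segments lie on distinct cycles, these cycles become one cycle. Otherwise all new cycles are long. Throughout a sequence of switches starting from $\mathcal P$, there are at most $|\mathcal P|+2\nu/\Lambda$ cycles and $|\mathcal P|+4\nu/\Lambda$ open segments.*

**Proof.** Every remaining node has degree two, and the final node of a segment is never deleted. This gives the first assertion.

Follow a new cycle from one of its links. It proceeds along the switch as long as it meets outside nodes or cycles that are cut once. If it meets a cycle that is cut more than once, it runs through a whole gap and so is long. This gives the next two assertions.

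It follows that the number of short cycles never increases. There are at most $2\nu/\Lambda$ long cycles, and a cycle with $k\ge2$ open segments has charge at least $k\Lambda$. The two bounds follow. ■

We recompute the segments before each search for a switch. The first application inserts a small set of nodes into a packing.

**Lemma 6.** *Let $|\mathcal P|\le\xi\nu/L$, and let $Z\subseteq N$ satisfy $|Z|\le3\nu/\omega$. We can find a packing with at least $\nu/2$ nodes, at most $|\mathcal P|+2\nu/\Lambda$ cycles, and density at least $p(V,V\cup Z)/\nu-O(1/\xi)$. If $|\mathcal P|=1$ and $\nu<\Lambda$, it is a single cycle.*

**Proof.** We may assume $Z\cap V=\emptyset$. Take $s=\sqrt\Lambda=\omega/\xi$, so that $\chi=O(\omega/\xi)$.

Let $W$ be the set of surviving nodes of $V$ with positive weight to the nodes of $Z$ not yet inserted. Select one such arc at each node of $W$. The selected arcs that leave open segments form a multigraph on the open segments and $Z$. It has $O(\nu/\omega)$ vertices and, in expectation, $|W|/\chi$ edges. Unless $|W|=O(\nu/\xi)$, we can therefore find a cycle in it, possibly of length two. This cycle is a switch. Perform it and repeat.

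The switches use at most $|Z|$ segments in all, so they delete charge at most $s|Z|\le3\nu/\xi$. The nodes of $Z$ never inserted account for a further loss of at most $|W|=O(\nu/\xi)$. The size of the packing changes by $O(\nu/\xi)$. Together with Lemma 5, this proves the bounds.

If $|\mathcal P|=1$ and $\nu<\Lambda$, the total charge is less than $2\Lambda$. Then the cycle never has two open segments, so it remains a single cycle. ■

### 4.3. Lengthening the cycles

**Proposition 4.** *Given a packing with density $\rho\ge1/32$ and average length at least $L$, we can find a packing with density at least $\rho-O(1/\xi)$ that is a single cycle or has average length at least $\xi L/8$.*

**Proof.** Let $B$ be the set of nodes with mass greater than $L/\xi^7$. Then $|B|\le\xi^7\nu/L$.

*Merging.* Take $s=L/\xi$, so that $\chi=O(\xi^3)$. Call an arc $(uv)$ with $p(u,v)>0$ *loose* if $v\notin B$ and its ends lie on different cycles, at least one of them short. Let $W$ be the total weight of the loose arcs. Those at any one node have weight at most $2L/\xi^7$, so a maximal matching of loose arcs has at least $W\xi^7/(4L)$ members. Each has both ends in open segments with probability $1/\chi^2$. There are at most $2\nu/L$ open segments. Unless $W=O(\nu/\xi)$, we can thus find a switch whose links belong to the matching. Perform it and repeat.

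If such a switch has $k$ segments, at least $k/2$ of them lie on distinct short cycles. By Lemma 5, either $k$ short cycles become one cycle or all new cycles are long. In both cases the number of short cycles drops by at least $k/2$. Hence at most $2\nu/L$ segments are used in all, and the loss is at most $2\nu/\xi$.

Now divide the packing into *parts*. Each short cycle is a part, and the long cycles together form one part. The *value* of a part $X$ is $p(X,X\cup B)\le|X|$. The values sum to at least $(\rho-c_1/\xi)\nu$, for an absolute constant $c_1$. Put $\rho'=\rho-(c_1+3)/\xi$, and call $X$ *good* if its value is at least $\rho'|X|$. The good parts contain at least $3\nu/\xi$ nodes. The short cycles with fewer than $L/\xi$ nodes contain at most $\nu/\xi$ nodes. So one of two cases occurs.

*Case 1. The long cycles form a good part with $\nu'\ge\nu/\xi$ nodes.* There are at most $2\nu/\Lambda\le2\nu'/(\xi L)$ of them, and $|B|\le\nu'/\omega$. Apply Lemma 6 to these cycles with $Z=B$.

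*Case 2. The good short cycles with at least $L/\xi$ nodes contain at least $\nu/\xi$ nodes.* Call these cycles items. For an item $a$, call $b\in B\setminus a$ *close* if $p(a,b)>\omega$, and *remote* otherwise. At most $|a|/\omega$ nodes are close to $a$. Assign levels to $B$ as in Section 4.1. The level of $a$ is the least $j\ge0$ such that its weight to remote nodes of level greater than $j$ is at most $|a|/\xi$.

If some item has level 0, apply Lemma 6 to this item and its close nodes. The item has fewer than $\Lambda$ nodes, so the result is a single cycle of the required density.

Otherwise, consider the pairs $(a,b)$ in which $b$ is remote for $a$ and has level at least that of $a$. Their total weight exceeds $\nu/\xi^2$. Put each item in a set $\mathcal U$ with probability $1/2$. For these pairs let $w(a,b)=p(a,b)$ if $a\in\mathcal U$ and $b$ lies on no item of $\mathcal U$. Let $w$ be zero elsewhere. We can choose $\mathcal U$ so that $w(\mathcal U,B)\ge\nu/(4\xi^2)$.

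Discard all cycles outside $\mathcal U$, and take $s=L/\xi^2$, so that $\chi=O(\xi^4)$. A ring is now a switch that alternates between nodes of $B$ and segments of at least $\xi^2$ distinct items. We show that for $K=2\omega\chi\xi^2$ a ring can be found in every dense pair.

Let each node $u$ of an item pick at most one node, picking $b$ with probability $p(u,b)$. Join $a$ to $b$ if $w(a,b)>0$ and some node in the open segment of $a$ picks $b$. Since $w(a,b)\le\omega$, this has probability at least

$$\frac{1-e^{-w(a,b)}}{\chi}\ge\frac{w(a,b)}{2\omega\chi}.$$

A dense pair therefore yields a simple bipartite graph with more than $\xi^2$ edges per vertex. It has a subgraph of minimum degree greater than $\xi^2$, in which a maximal path gives a cycle through at least $\xi^2$ items. Distinct neighbors of an item are picked by distinct nodes, so this cycle is a ring.

With $\delta=\xi^{-12}$, both terms on the right of (6) are $O(\nu/\xi^3)$. Lemma 4 gives a level $j$ and disjoint rings with $k\ge2^j/\xi^{12}$ items, all of level at most $j$. Let these items contain $\nu''\ge kL/\xi$ nodes. Let $Z$ consist of their close nodes and of all nodes of level at most $j$. Then

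$$|Z|\le\nu''/\omega+\xi^{13}\nu''/L\le2\nu''/\omega.$$

Keep only these items and perform the rings. An item $a$ loses charge less than $s\le|a|/\xi$. The new packing has a node set $V'$ of size $\nu'=(1+O(1/\xi))\nu''$, and it has at most $k/\xi^2\le2\nu'/(\xi L)$ cycles. By the definition of levels,

$$p(V',V'\cup Z)\ge(\rho'-2/\xi)\nu''.$$

Lemma 6 completes the proof. ■

### 4.4. Pricing the p-cycles

Fix a sufficiently large absolute constant $\xi_0$, and let $L_0,\omega_0$ be the corresponding values of $L,\omega$. Put $D=100(\alpha+1)\xi_0L_0=O(\alpha^3)$.

**Proposition 5.** *Let $\pi\in\mathbb Q_+^E$ and $r=\max_{S\ne\emptyset}\pi\langle E[S]\rangle/|S|>0$. If $\pi_e\le r/D$ for all $e$, we can find a cycle $C$ with $\pi\langle E[C]\rangle=\Omega(r|C|/\alpha)$.*

**Proof.** Find a maximizing set $S$ by minimum cuts. By the max-flow min-cut theorem, the weight of each edge of $E[S]$ can be split between its ends so that each node receives at most $r$, and hence exactly $r$. Let $r\,p(u,v)$ be the share of $[uv]$ given to $u$. Then $p$ is a stochastic matrix on $S$ with entries at most $1/D$.

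Take $B=S$ with masses $p(S,b)$. Regard each $u\in S$ also as an item. Its level as an item is the least $j$ for which its weight to nodes of level greater than $j$ is at most $1/2$. Then $j\ge1$, and its weight to nodes of level at least $j$ exceeds $1/2$. A random split gives a set $\mathcal U\subseteq S$ such that at least $|S|/8$ of this latter weight goes from $\mathcal U$ to $S\setminus\mathcal U$. Let $w$ be this portion of $p$.

Here a ring is a cycle in the support of $w$ with at least $\xi_0L_0$ items. For $K=\xi_0L_0/D$, a dense pair has more than $\xi_0L_0$ edges per vertex, so we can find a ring in it. With $\Lambda=1$ and $\delta=1/128$, the right side of (6) is at most $|S|/16+|S|/20<|S|/8$. Lemma 4 gives a level $j$ and a packing with $k\ge2^j/128$ items, $\nu=2k$ nodes, and average length at least $2\xi_0L_0$.

Put each node of level at most $j$ in a set $Z$ with probability $\tau=1/(256\omega_0)$. For each item $u$ of the packing let $\zeta_u=p(u,Z)/\tau$. Then $1/2\le\mathbb E\zeta_u\le1$, and $D\tau\ge1$ gives $\mathbb E\zeta_u^2\le2\mathbb E\zeta_u$. Therefore

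$$\mathbb E\Big[\sum_u\big(\zeta_u-\zeta_u^2/4\big)-\omega_0|Z|/4\Big]\ge\frac k4-\frac k8=\frac k8.$$

Since $\zeta-\zeta^2/4\le\min\{1,\zeta\}$, we can find $Z$ with $\sum_u\min\{1,\zeta_u\}\ge\nu/16$ and $|Z|\le2\nu/\omega_0$.

For these items $u$ and for $v\in Z$, put $p'(u,v)=p(u,v)/(\tau\max\{1,\zeta_u\})$. Let $p'$ be zero elsewhere. Its row sums are at most one. Applied to $p'$, Lemma 6 gives a packing with density at least $1/16-O(1/\xi_0)$ and average length at least $L_0$.

Now apply Proposition 4 to $p'$ with $\xi=\xi_0,2\xi_0,4\xi_0,\dots$, until a single cycle $C$ is obtained. Each application is valid because $\xi L/8\ge2^{36}L$ and because the losses sum to $O(1/\xi_0)$, which keeps the density at least $1/32$. Average lengths cannot exceed $n$, so there are $O(\log n)$ applications. Finally,

$$\pi\langle E[C]\rangle\ge r\,p(C,C)\ge r\tau\,p'(C,C)\ge r\tau|C|/32,$$

and $\tau=\Omega(1/\alpha)$. ■

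**Proposition 6.** *For arbitrary $\pi\in\mathbb Q_+^E$, we can find a cycle that maximizes $\pi\langle E[C]\rangle/|C|$ within a factor $O(\alpha^3)$.*

**Proof.** Let $C^*$ be optimal, with ratio $r^*>0$. Call an edge *light* if $\pi_e\le r^*/(2D)$.

Suppose that the light edges carry at least half of $\pi\langle E[C^*]\rangle$. If all other weights are set to zero, Proposition 5 applies with $r\ge r^*/2$. It gives a cycle of ratio $\Omega(r^*/\alpha)$.

Otherwise, let $H$ be the set of edges of $E[C^*]$ that are not light. Then $\pi\langle H\rangle\ge r^*|C^*|/2$ and $\pi\langle H\rangle\ge r^*|H|/(2D)$. Hence the graph $C^*\cup H$ has mean edge weight at least $r^*/(2D+2)$. It has no bridge, so by (F1) its all-ones vector is a non-negative combination of cycles. One of these cycles has mean weight at least $r^*/(2D+2)$.

The algorithm computes a cycle of maximum mean weight by (F2). It also tries every edge weight as the threshold for lightness, running Proposition 5 whenever its hypothesis holds. It returns the best cycle found. ■

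**Proof of Theorem 2.** The dual of SAP maximizes $\sum_aY_au_a$ over $u\ge0$, subject to

$$\sum_{a\text{ covered by }c}u_a\le|c|\qquad\text{for every p-cycle }c.\tag{7}$$

Given $u$, put $\pi_{[ij]}=u_{ij}+u_{ji}$. For a cycle $C$, the left side of (7) is at most $\pi\langle E[C]\rangle$ for both orientations, and at least half of this for one of them. Proposition 6 therefore either finds a violated constraint or certifies that $u/R$ is feasible, where $R=O(\alpha^3)$.

The rest is the standard use of approximate separation [2,7]. For a target value $\eta$, run the ellipsoid method with this oracle and the additional constraint $\sum_aY_au_a\ge\eta$. If a point is accepted, the optimum is at least $\eta/R$. Otherwise the polynomially many p-cycles generated support a primal solution of value less than $\eta$. Bisection on $\eta$ gives a solution of value at most $2R$ times the optimum. ■

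## 5. Concluding remarks

Under SSEH and with respect to randomized reductions, the approximation threshold of LSNP is exactly 2. The hard instances are equally hard with continuous capacities. Thus the obstacle lies in choosing the p-cycles, and it is separate from the integrality gap that the partition inequalities of [1] reduce.

Theorem 2 shows that, for a fixed flow and unit costs, the loss from this obstacle grows extremely slowly with the size of the network. Its constants are very large, and the algorithm is not proposed for practical use.

The assumption of unit costs matters. Subdivide the edges of a Hamiltonian graph on $k$ nodes, and join each pair of original nodes by a loaded edge of prohibitive cost. With these costs, a slack allocation within ratio $R\le k$ contains a cycle through at least $k/R$ original nodes. General costs therefore include the problem of finding long cycles in Hamiltonian graphs.

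Three questions remain open: whether Theorem 1 holds without SSEH, what the exact growth of the best ratio for SAP is, and what the best ratio for SNP with integer capacities is.
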